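# Impact of Regional Delay Attacks on Locational Real-Time Pricing: An Exact Worst-Case Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time pricing (RTP) can be attacked by making smart meters apply old prices. For a linearized market with one price and one constant delay, Tan et al. showed that destabilization requires more than half of the consumers. This paper determines what replaces that rule in a lossless DC grid with congestion and nonlinear monotone supply and demand. The adversary controls the clocks of a representative fraction $\rho$ of the meters at each bus. She may set them differently in $J$ zones, with no prior bound on the delays, and may stop them. For $J\ge2$, we give an algorithm that uses the supply and demand curves and converges globally on every grid if $\rho\le 1/(J+1)$. This bound is exact in the worst case. For every 2-connected topology with more than $J$ buses, every partition into $J$ zones, and every larger $\rho$, there are line parameters and curves for which no pricing algorithm withstands all such attacks. For suitable markets and zones, constant delays and one congested line already trap our algorithm in an oscillation after a temporary load disturbance. Radial grids, in contrast, tolerate every $\rho<1/2$ with any number of zones, and no other topology does.

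## 1. Introduction

Under RTP, an independent system operator (ISO) sets prices from observed demand, and consumers respond to those prices. An adversary can disturb this loop without forging any price. It is enough to shift the clocks of smart meters so that they apply genuine but outdated prices.

Tan, Badrinath Krishna, Yau, and Kalbarczyk [14] asked how many consumers such a *delay attack* must reach. They proved that their controller is stable under every constant delay if at most half of the consumers are compromised. Their model is linearized and has a single price. They list nonlinear behavior, time-varying attacks, and congested networks among the matters left open.

These matters decide whether an honest majority protects a real grid. Does the one-half rule survive when prices differ by location? If it fails, can a better algorithm restore it?

This paper answers both questions for lossless DC grids with monotone supply and demand curves. We divide the buses into $J$ zones that the adversary can treat differently. At every bus she controls a representative fraction $\rho$ of the consumers, and she may delay or stop their clocks arbitrarily. An algorithm is *resilient* if prices converge and the scheduling error vanishes once the baseline load stops changing. We obtain the following results.

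1. **Resilience.** An algorithm that knows the curves and an upper bound $\rho$ on the compromised fraction is resilient on every grid if $\rho\le1/(J+1)$ and $\rho<1/2$ (Proposition 2). For $J=1$, this carries the one-half rule over to nonlinear, congested markets and time-varying delays.
2. **A matching limit for all algorithms.** Take any 2-connected topology on $N$ buses and any partition into $2\le J<N$ zones. For every $\rho>1/(J+1)$, some choice of line parameters and curves admits no resilient algorithm (Theorem 1).
3. **Constant delays suffice.** Let $1/(J+1)<\rho<1/2$. For suitable zones, line parameters, and curves, the delays $1,3,\dots,2J-1$ give our algorithm an attracting oscillation, which a temporary load disturbance can start (Proposition 4). This cannot happen with linear demand.
4. **Topology.** Radial feeders do not count toward the loss of resilience. If $K$ buses remain after all feeders are removed, every $\rho<1/(K+1)$ is tolerated, whatever the zones (Proposition 5).

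Thus the one-half rule is the first member of the sequence $1/2,1/3,1/4,\dots$. In a meshed grid, a large honest majority at every bus may be insufficient.

Section 2 discusses earlier work. Sections 3 and 4 describe the market and the pricing algorithm. Section 5 analyzes the attacks. Section 6 discusses consequences, Section 7 gives a three-bus example, and Section 8 concludes.

## 2. Related Work

Roozbehani et al. [12] study the global stability of nonlinear RTP without congestion or attacks. The closest work is that of Tan et al. [14], whose journal version [15] also considers attacks on suppliers. Giraldo et al. [6] allow arbitrary additive attack signals and design countermeasures in the linearized single-price model. Jia et al. [8] study how corrupted measurements affect locational prices, rather than the stability of the price–demand loop. Stoll et al. [13] examine delay attacks on a deployed metering architecture. To our knowledge, no earlier work determines a tolerable fraction of compromised consumers for nonlinear locational pricing.

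Several ideas used here come from other fields. Our clocks follow the totally asynchronous model of iterative computation [1, 3], except that they may also stop. Asynchronous network pricing with bounded delays and small steps is treated in [11]. A market with both informed and backward-looking participants resembles the cobweb model of [2]. Averaging $J$ block updates by convexity is standard in parallel optimization [4]. Our version averages past allocations and exchanges demand between honest and compromised consumers. The waiting argument in our impossibility proof uses the difficulty of telling a slow participant from a stopped one, as in [5].

## 3. Preliminaries

This section extends the market of [14] with a standard network model [7]. Table 1 lists the main symbols. Scalar curves are applied to vectors componentwise.

**Table 1: Summary of notation**

| Symbol | Definition |
|---|---|
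| $N$, $J$ | numbers of buses and zones |
| $\lambda(k)$ | price vector in period $k$ |
| $b(k)$, $d(k)$ | baseline and total demand |
| $w_i$, $s_i$ | price-responsive demand and supply at bus $i$ |
| $z(k)$, $Z$ | scheduled net withdrawals and their feasible set |
| $e(k)$ | scheduling error |
| $h$ | sensitivity vector of a line |
| $\rho$, $\beta$ | compromised fraction at each bus, and $\rho/(1-\rho)$ |

### 3.1 Grid and ISO Model

The grid is a connected simple graph on $N$ buses. Each line has a positive susceptance and a finite positive flow limit. The grid is *radial* if it is a tree. A *block* is a maximal 2-connected subgraph with at least three buses.

A vector $z$ of net withdrawals with $\mathbf 1^\top z=0$ determines the line flows by the DC equations. A *sensitivity vector* of a line is any $h$ such that the flow on that line is a fixed nonzero multiple of $h^\top z$. We may rescale $h$ and add a constant to it. If $L$ is the susceptance-weighted Laplacian, any solution of $Lh=\varphi(\mathbf 1_j-\mathbf 1_i)$ with $\varphi\ne0$ is a sensitivity vector of the line $\{i,j\}$.

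The balanced withdrawals that respect all limits form a polytope $Z$ containing $0$. Under locational marginal pricing, the schedule that accompanies prices $\lambda$ belongs to
$$Z(\lambda)=\arg\max_{z\in Z}\lambda^\top z .$$
Consequently,
$$(\lambda-\lambda')^\top(z-z')\ge0\qquad\text{for } z\in Z(\lambda),\ z'\in Z(\lambda'). \tag{1}$$

In period $k\ge0$, the ISO announces $\lambda(k)\in\mathbb R^N$ and a schedule $z(k)\in Z(\lambda(k))$. It then observes the demand $d(k)$ at every bus.

### 3.2 Consumers and Suppliers

Without attacks, $d(k)=b(k)+w(\lambda(k))$. The baseline $b(k)$ is exogenous. Each $w_i:\mathbb R\to\mathbb R$ is continuous, bounded, and strictly decreasing.

Each supply curve $s_i:\mathbb R\to\mathbb R$ is continuous, nondecreasing, and onto. Values beyond the range of the generators represent load shedding or disposal of power at extreme prices. We assume no differentiability and no bounds on slopes.

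## 4. The RTP Problem and a Solution

The scheduling error is
$$e(k)=s(\lambda(k))+z(k)-d(k).$$
The ISO wants to bring this error to zero with settled prices. A *clearing price* for the baseline $b$ is a vector $\lambda$ with $b+w(\lambda)-s(\lambda)\in Z(\lambda)$.

Our algorithm has a parameter $\rho\in[0,1)$. It relies on only a share $1-\rho$ of the consumers to respond to the next price. The remaining demand,
$$u(k)=d(k)-(1-\rho)\,w(\lambda(k)),$$
is observable and is predicted to stay unchanged.

**Proposition 1.** *For each $u\in\mathbb R^N$, exactly one price vector $\lambda=\Psi(u)$ satisfies*
$$u+(1-\rho)w(\lambda)-s(\lambda)\in Z(\lambda). \tag{2}$$
*The map $\Psi$ is continuous. If every $s_i$ is linear with slope $\varepsilon$, then $\|\Psi(u)-\Psi(u')\|_2\le\|u-u'\|_2/\varepsilon$.*

*Proof.* Condition (2) says that $\lambda$ minimizes
$$\sum_i\int_0^{\lambda_i}\big(s_i(p)-(1-\rho)w_i(p)\big)\,dp+\max_{z\in Z}\lambda^\top z-u^\top\lambda .$$
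This function is strictly convex and grows superlinearly. Hence its minimizer exists, is unique, and stays bounded when $u$ does. Limits of minimizers are minimizers, which gives continuity. In the linear case, (1) and (2) give $\varepsilon\|\lambda-\lambda'\|_2^2\le(\lambda-\lambda')^\top(u-u')$. ∎

Taking $\rho=0$ shows that each baseline has a unique clearing price. The algorithm starts from any price and sets
$$\lambda(k+1)=\Psi(u(k)), \tag{3}$$
with $z(k+1)$ given by the left side of (2). Its error is $e(k+1)=u(k)-u(k+1)$. Therefore, **if $u(k)$ converges, then the prices converge and the error vanishes.**

For one bus and linear curves, (3) is the controller of [14] with gain $2\eta=(\dot s-\dot w)/(\dot s-(1-\rho)\dot w)$.

The definitions also give an identity that holds for *every* algorithm:
$$\lambda(k)=\Psi\big(u(k)+e(k)\big). \tag{4}$$

## 5. Regional Delay Attacks on RTP

### 5.1 Attack Model and Impact Metric

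Fix a partition of the buses into $J$ nonempty zones and a fraction $\rho\in(0,1)$. In each zone, the adversary divides the compromised consumers into finitely many *groups*. Group $g$ contains the same share $\rho_g>0$ of the consumers at every bus of its zone, and the shares in each zone sum to $\rho$.

Group $g$ has a clock $\sigma_g(k)\in\{0,\dots,k\}$ and applies the prices of period $\sigma_g(k)$. Thus
$$d_i(k)=b_i(k)+(1-\rho)w_i(\lambda_i(k))+\sum_{g}\rho_g\,w_i\big(\lambda_i(\sigma_g(k))\big), \tag{5}$$
where the sum is over the groups in the zone of bus $i$. As in Eq. (5) of [14], the compromised consumers are a representative sample.

Each clock is either *live*, meaning $\sigma_g(k)\to\infty$, or *stopped*, meaning eventually constant. A group may have the correct clock $\sigma_g(k)=k$, so $\rho$ need only be an upper bound. The attack of [14] has one zone, one group, and $\sigma(k)=\max\{k-\tau,0\}$.

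An *algorithm* is any deterministic causal rule for choosing $\lambda(k)$ and $z(k)\in Z(\lambda(k))$. In our impossibility results it may know the whole market, the current baseline, and the current clock readings.

**Definition 1.** An algorithm is *resilient* in a given market if $\lambda(k)$ converges and $e(k)\to0$ for every attack and every eventually constant baseline.

If all clocks are live, (4) and (5) show that the limit is the clearing price.

**Definition 2.** A fraction $\rho$ is *tolerable* for a topology and a partition if a resilient algorithm exists for every choice of susceptances, line limits, and curves.

Like the region of stability in [14], this metric takes the worst case over market parameters. Our main result is the following.

**Theorem 1.** *Consider any 2-connected topology on $N$ buses and any partition into $J$ zones, where $2\le J<N$. Then $\rho$ is tolerable if and only if $\rho\le 1/(J+1)$.*

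Sections 5.2 and 5.3 prove the two directions.

### 5.2 Resilience up to the Threshold

**Proposition 2.** *If $\rho\le1/(J+1)$ and $\rho<1/2$, algorithm (3) is resilient for every grid, every partition into $J$ zones, and all curves allowed in Section 3.2.*

The idea is to average the past allocations that the adversary is replaying. Each zone's average contains enough honest consumers with the replayed demands to exchange roles with the compromised ones. The ISO can therefore do at least as well as the average.

*Proof.* **Step 1: social cost.** After finitely many periods, the baseline and the demand of the stopped groups sum to a constant vector $a$. Let $\mathcal L$ be the set of live groups, and $\mathcal L_i$ those in the zone of bus $i$. If $\mathcal L$ is empty, $u(k)$ is eventually constant and we are done.

Let $V_i$ be an antiderivative of $-w_i^{-1}$ on the range of $w_i$. It is strictly convex, and $\dot V_i(w_i(p))=-p$. Let $c_i$ be the convex generation cost, so that $p\in\partial c_i(s_i(p))$. The dispatch cost
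$$C(d)=\min_{z\in Z}\sum_i c_i(d_i-z_i)$$
is finite and convex. The subgradient inequalities for the $c_i$ give $\lambda\in\partial C(s(\lambda)+z)$ whenever $z\in Z(\lambda)$.

An *allocation* $\omega=(x,y)$ consists of numbers $x_i$ and $y_{g,i}$, $g\in\mathcal L_i$, in the range of $w_i$. Define
$$U_i(y)=a_i+\sum_{g\in\mathcal L_i}\rho_gy_{g,i},\qquad D(\omega)=U(y)+(1-\rho)x,$$
$$F(\omega)=C(D(\omega))+\sum_i\Big[(1-\rho)V_i(x_i)+\sum_{g\in\mathcal L_i}\rho_gV_i(y_{g,i})\Big].$$
The function $F$ is continuous and strictly convex.

Put $\lambda=\Psi(U(y))$ and $\Phi(y)=w(\lambda)$. By (2), $\lambda\in\partial C(D(\Phi(y),y))$. Since $\dot V_i(\Phi_i(y))=-\lambda_i$, the optimality conditions give two facts:

- (i) $\Phi(y)$ is the unique minimizer of $F(\cdot,y)$.
- (ii) If $x=\Phi(y)$ and $y_{g,i}=x_i$ for all $g,i$, then $(x,y)$ is the unique minimizer of $F$.

**Step 2: the worst limit point.** Let $\omega(k)$ have $x=w(\lambda(k))$ and $y_{g,i}=w_i(\lambda_i(\sigma_g(k-1)))$. For large $k$, it satisfies $x=\Phi(y)$ by (3). The sequence $u(k)$ is bounded, so the prices are bounded. Thus the limit points of $\omega(k)$ form a nonempty compact set $\Omega$ of allocations, each with $x=\Phi(y)$.

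Choose $\omega=(x,y)$ maximizing $F$ on $\Omega$, and a subsequence along which $\omega(k)\to\omega$. Pass to a further subsequence so that $\omega(\sigma_g(k-1))$ converges for each live $g$. Its limit $\omega^g=(x^g,y^g)$ lies in $\Omega$, and
$$y_{g,i}=x^g_i\qquad(g\in\mathcal L_i).$$

**Step 3: exchange.** Set $\pi_g=\rho_g/\sum_{g'\in\mathcal L}\rho_{g'}$. The denominator is at most $J\rho\le1-\rho$, so $(1-\rho)\pi_g\ge\rho_g$. Define $\hat x$ by
$$(1-\rho)\hat x_i=\sum_{g\in\mathcal L}\Big((1-\rho)\pi_g-\rho_g\mathbb 1[g\in\mathcal L_i]\Big)x_i^g+\sum_{g\in\mathcal L}\sum_{g'\in\mathcal L_i}\pi_g\rho_{g'}\,y^g_{g',i}. \tag{6}$$
The coefficients are nonnegative and sum to $1-\rho$, so $\hat x_i$ is a convex combination. Adding $U_i(y)$ to both sides gives
$$D(\hat x,y)=\sum_g\pi_gD(\omega^g).$$
Apply Jensen's inequality to $C$ in this identity and to $V_i$ in (6). Together with (i), this yields
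$$F(\omega)\le F(\hat x,y)\le\sum_g\pi_gF(\omega^g)\le F(\omega).$$

**Step 4: equality.** All three inequalities are equalities. By (i), $\hat x=x$. By strict convexity of $V_i$, every value with a positive coefficient in (6) equals $x_i$. In particular, $y^g_{g',i}=x_i$ for all $g,g',i$. So $y^g$ does not depend on $g$, and neither does $x^g=\Phi(y^g)$.

The coefficients of the $x_i^g$ in (6) sum to at least $1-2\rho>0$. Hence $x^g=x$ for every $g$, and so $y_{g,i}=x_i$. By (ii), $\omega$ is the unique minimizer of $F$. It also maximizes $F$ on $\Omega$, so $\Omega=\{\omega\}$. Therefore $u(k)$ converges. ∎

### 5.3 Failure of Every Algorithm above the Threshold

In this subsection and the next, let $J\ge2$ and $1/(J+1)<\rho<1/2$. Put
$$\beta=\frac{\rho}{1-\rho}\in\Big(\frac1J,1\Big),\qquad \xi=\beta(\beta J-1)>0.$$

The attack uses one line and $J+1$ buses, labeled $0,1,\dots,J$. Bus $\ell\ge1$ lies in zone $\ell$, and bus $0$ lies in zone $J$. The line has a sensitivity vector with $h_0=0$ and with $h_1,\dots,h_J$ distinct and positive. Write $\theta_\ell=1/h_\ell$.

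The attack cycles through phases $0,1,\dots,J$. In phase $\ell\ge1$, the line is congested and bus $\ell$ alone sheds load to relieve it. In phase $0$, the adversary replays all $J$ reductions at once. Since $\beta J>1$, the congestion disappears and prices collapse. Bus $0$ absorbs the released power. Replays of its response then act as a timer that selects the bus to shed load in each later phase.

**Definition 3.** A *replay pattern* consists of row-stochastic matrices $P^1,\dots,P^J$ indexed by the phases, a vector $t=(t_0,\dots,t_J)$, and a number $\Theta$, such that:

- (P1) $P^\ell_{0\ell}=1$, and $P^\ell_{m\ell}=0$ for $m\ge1$.
- (P2) The vector $v=(I+\beta P^J)t$ has $v_0=\beta\sum_\ell\theta_\ell-\Theta$ and $v_m=\theta_m-\Theta$ for $m\ge1$.
- (P3) For $m,n\ge1$, we have $t_0>t_m$, and $\theta_m<\theta_n$ implies $t_m>t_n$.

In phase $m$, a share $\rho P^\ell_{mn}$ of the consumers in zone $\ell$ applies the prices of phase $n$. Finitely many groups suffice for this, by taking a common refinement over the phases.

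**Lemma 1.** *Given a replay pattern, there are line limits, linear supply curves, demand curves, a baseline $b$, distinct price vectors $\lambda^0,\dots,\lambda^J$, and $\delta>0$ with the following properties.*

*(a) Each $\lambda^m$ is the clearing price of some baseline.*

*(b) Suppose the baseline is $b$ and the meters follow phase $m$ of the pattern, using prices within $\delta'\le\delta$ of the prescribed ones. Then $\|\Psi(u)-\lambda^m\|_\infty\le\delta'/2$.*

*(c) No algorithm is resilient in this market.*

*Proof.* **Prices.** Fix $M>\max_\ell\theta_\ell^2$. Set $\lambda^0=0$ and
$$\lambda^m=2\theta_m\mathbf 1+(M-\theta_m^2)\,h\qquad(m\ge1).$$
At bus $0$ the prices are $0,2\theta_1,\dots,2\theta_J$. They are distinct, and $t_m$ is strictly decreasing in them by (P3). For $\ell,m\ge1$,
$$\theta_\ell\lambda^m_\ell=M+\theta_\ell^2-(\theta_\ell-\theta_m)^2 .$$
Hence the price at bus $\ell$ is strictly highest in phase $\ell$.

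**Quantities.** Take $s_i(p)=\varepsilon p$. With corrections $\gamma_m$ and $\kappa_\ell$ to be chosen, prescribe the price-responsive demands
$$x_0^m=t_m+\gamma_m,\qquad x^m_\ell=-\varepsilon\lambda_\ell^m-(\theta_\ell+\kappa_\ell)\,\mathbb 1[m=\ell]\quad(1\le\ell\le J),$$
and $x_i^m=-\varepsilon\lambda_i^m$ at all other buses. For bus $i$ in zone $\ell$, put $y_i^m=\sum_nP^\ell_{mn}x_i^n$. Define
$$q^m=(1-\rho)x^m+\rho y^m-\varepsilon\lambda^m .$$

First let $\varepsilon$, $\gamma$, and $\kappa$ vanish. By (P1), $y_\ell^m=-\theta_\ell\mathbb 1[m=0]$ for $1\le\ell\le J$. Using (P2), we get
$$\mathbf 1^\top q^m=-(1-\rho)\Theta\quad(m\ge0),\qquad h^\top q^m=-(1-\rho)\quad(m\ge1), \tag{7}$$
and $h^\top q^0=-(1-\rho)\beta J<-(1-\rho)$.

Now let $\varepsilon>0$. For $m\ge1$, the quantity $h^\top q^m$ does not involve $\gamma$, because $h_0=0$. By (P1), it involves $\kappa$ only through $-(1-\rho)h_m\kappa_m$. So some $\kappa=O(\varepsilon)$ preserves the second set of equations in (7).

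The vector $(\mathbf 1^\top q^m)_m$ involves $\gamma$ through $(1-\rho)(I+\beta P^J)\gamma$. This matrix is invertible because $\beta<1$. So some $\gamma=O(\varepsilon)$ preserves the first set as well.

Fix a sufficiently small $\varepsilon$. Then $h^\top q^0<-(1-\rho)$ still holds, and at every bus $x_i^m$ is a strictly decreasing function of $\lambda_i^m$. Interpolate these finitely many points by a continuous, bounded, strictly decreasing curve $w_i$. For small $\delta$, we can give it slope $-\varepsilon/(2\sqrt N)$ within distance $\delta$ of each $\lambda_i^m$.

**Line limits.** Since $h$ is not constant, we can choose $b$ with $\mathbf 1^\top b=(1-\rho)\Theta$ and $h^\top(b+q^0)>0$. By (7), each $z^m=b+q^m$ is balanced. Give the chosen line the limit
$$|h^\top z|\le h^\top b-(1-\rho),$$
and give the other lines limits that no $z^m$ reaches. Every $z^m$ is then feasible. For $m\ge1$, it maximizes $h^\top z$ over $Z$. Hence $z^m\in Z(\lambda^m)$ for every $m$, which means
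$$\Psi(b+\rho y^m)=\lambda^m .$$

**Parts (a) and (b).** The baseline $b+\rho(y^m-x^m)$ has clearing price $\lambda^m$, which proves (a). In (b), each component of $u$ is within $\varepsilon\delta'/(2\sqrt N)$ of that of $b+\rho y^m$. The Lipschitz bound of Proposition 1 gives the claim.

**Part (c).** Decrease $\delta$ so that $\|\lambda^0-\lambda^1\|_\infty>2\delta$. Suppose an algorithm is resilient.

Initially keep all clocks correct. For $m=0,\dots,J$ in turn, hold the baseline from (a) until the algorithm announces a price within $\delta$ of $\lambda^m$. This must happen, since otherwise holding that baseline forever would contradict resilience. Call the period in which it happens the *record* of phase $m$.

From then on, keep the baseline at $b$ and cycle through the phases. In phase $m$, set the clocks to the current records as the pattern prescribes. Hold them until the algorithm announces a price within $\delta$ of $\lambda^m$. Make that period the new record of phase $m$, and go to the next phase.

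During a phase, $u(k)$ equals a constant $u$, and $\|\Psi(u)-\lambda^m\|_\infty\le\delta/2$ by (b). If the phase never ended, all clocks would be stopped. Resilience and (4) would then give $\lambda(k)\to\Psi(u)$, which would end the phase.

So every phase ends, and every record is renewed in each cycle. All clocks are therefore live. Yet the prices come within $\delta$ of both $\lambda^0$ and $\lambda^1$ infinitely often, contradicting resilience. ∎

**Remark 1.** The prices and quantities above are deviations from reference values. Shifting all prices by a common constant, and adding matching constants to demand and supply at each bus, makes them positive.

**Proposition 3.** *Suppose a line has a sensitivity vector that vanishes at one bus and takes distinct positive values at $J$ other buses, one in each zone. Suppose the largest of these values is less than $1+\xi$ times the smallest. Then there are line limits and curves for which no algorithm is resilient.*

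*Proof.* Label the buses and zones as above. By Lemma 1, it suffices to give a replay pattern.

In every zone, set $P^\ell_{0\ell}=1$. For $m\ge1$, set $P^\ell_{m0}=1$ if $\ell<J$, and set $P^J_{m0}=\alpha_m$ and $P^J_{m1}=1-\alpha_m$. Since $J\ge2$, (P1) holds. With a parameter $\mu\ge0$, define for $m\ge1$
$$t_m=\mu(\theta_1-\theta_m),\qquad t_0=\beta\sum_\ell\theta_\ell-\Theta-\beta t_J,\qquad \alpha_m=\frac{\theta_m-\Theta-t_m}{\beta t_0}.$$
Since $t_1=0$, these choices satisfy (P2).

At $\mu=0$ and $\Theta=\theta_{\min}$, we have $t_0\ge(\beta J-1)\theta_{\min}>0$ and
$$0\le\alpha_m\le\frac{\theta_{\max}-\theta_{\min}}{\xi\,\theta_{\min}}<1 .$$
Decrease $\Theta$ slightly, so that every $\alpha_m$ lies in $(0,1)$. A sufficiently small $\mu>0$ preserves this and gives (P3). ∎

It remains to obtain such sensitivities in a given topology. We use the *st-numbering theorem* [9]: for any edge of a 2-connected graph, the vertices can be ordered with its two ends first and last, so that every other vertex has both an earlier and a later neighbor. The link between such orders and harmonic functions is known [10].

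**Lemma 2.** *Fix a block and a bus $0$ in it. There are a line and an order of the block's buses, starting with $0$, with the following property. Any strictly increasing list of values on these buses extends to a sensitivity vector of that line for suitable susceptances.*

*Proof.* Take a line $\{0,j\}$ of the block and an st-numbering from $0$ to $j$. Assign the values $h_i$ in this order, and direct each line of the block toward its larger value. Every such line lies on a directed path from $0$ to $j$. Summing unit flows along these paths gives a flow from $0$ to $j$ that is positive on every line of the block.

Let each line's susceptance be its flow divided by the difference of $h$ across it. A bus outside the block takes the value of the bus through which it attaches, and the remaining susceptances are arbitrary. Flow conservation gives $Lh=\varphi(\mathbf 1_j-\mathbf 1_0)$ with $\varphi>0$. ∎

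*Proof of Theorem 1.* Proposition 2 gives sufficiency. For necessity, we may assume $1/(J+1)<\rho<1/2$, since the adversary can leave some clocks correct. As $J<N$, some zone has at least two buses. Take one of them as bus $0$. By Lemma 2, we can arrange that $h_0=0$ and that all other buses have distinct values in $[1,1+\xi)$. Proposition 3 applies. ∎

### 5.4 Impact of Constant Delays

The preceding attack adapts to the algorithm. Against algorithm (3), fixed clock offsets reach the same threshold.

**Proposition 4.** *Let $J\ge2$ and $1/(J+1)<\rho<1/2$, and let the topology contain a block with at least $J+1$ buses. There are $J$ zones, line parameters, curves, and a constant baseline with the following property. Under the constant delays $1,3,\dots,2J-1$, one per zone, algorithm (3) has a locally attracting orbit of period $2(J+1)$, on which the scheduling error does not tend to zero. Only one line is congested in the schedules along the orbit. A baseline disturbance lasting $2J$ periods puts the system on it.*

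*Proof.* Set $P^\ell_{mn}=1$ when $n\equiv m+\ell\pmod{J+1}$. This satisfies (P1), and zone $\ell$ lags by $J+1-\ell$ phases.

For $0<r<\beta$, take $t_m=(-r)^m$. Then $v=(I+\beta P^J)t$ has
$$v_0=1+\beta t_J,\qquad v_m=-(\beta/r-1)\,t_m\quad(m\ge1).$$
Define
$$\Theta=\frac{v_0-\beta\sum_{m\ge1}v_m}{\beta J-1},\qquad \theta_m=\Theta+v_m\quad(m\ge1).$$
Then (P2) and (P3) hold, and the $\theta_m$ are distinct. As $r\to0$, we have $v_0\to1$, $v_1\to\beta$, and $v_m\to0$ for $m\ge2$. Hence $\Theta\to(1-\beta^2)/(\beta J-1)>0$, and all $\theta_m$ are positive for small $r$.

By Lemma 2, the values $0,1/\theta_1,\dots,1/\theta_J$ occur as sensitivities at $J+1$ buses of the block. Label these buses accordingly, choose zones as in Section 5.3, and take the market of Lemma 1.

Give zone $\ell$ the delay $\tau_\ell=2(J+1-\ell)-1$. Consider the sequence
$$\lambda(k)=\lambda^{\lfloor k/2\rfloor \bmod (J+1)} .$$
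Period $k-\tau_\ell$ is exactly $J+1-\ell$ phases behind period $k+1$. By Lemma 1(b), this sequence solves (3). The same lemma shows that a history of $2J$ prices within $\delta$ of the sequence converges to it geometrically. The vector $u(k)$ is periodic and nonconstant on the orbit, so the error does not tend to zero.

Finally, the choice of $b(k)$ can give $u(k)$ any value. So $2J$ periods of disturbance can produce the required history. ∎

### 5.5 Impact of the Grid Topology

Repeatedly delete a bus of degree one until none is left. We call what remains the *core*. The core of a radial grid is a single bus.

**Proposition 5.** *If the core has $K$ buses and $\rho<1/(K+1)$, algorithm (3) is resilient for every partition into zones.*

The proof is in the appendix. It shows that a core bus and all its feeders act like one bus, even when the feeder lines are congested.

**Corollary 1.** *Let every bus be its own zone.*

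*(a) All $\rho<1/2$ are tolerable if and only if the grid is radial. If the grid has a cycle, no $\rho>1/3$ is tolerable.*

*(b) If the core is 2-connected with $K\ge3$ buses, the supremum of the tolerable fractions lies between $1/(K+1)$ and $1/K$.*

*Proof.* Proposition 5 gives the positive statements. An attack for a coarser partition is also an attack for this one. So the negative statements follow from Lemma 2 and Proposition 3, with $J=2$ in (a) and $J=K-1$ in (b). ∎

## 6. Discussions

### 6.1 Grids with Given Susceptances

Theorem 1 takes the worst case over susceptances. In a large grid they need no tuning, provided the zones may be chosen.

**Corollary 2.** *Let $J\ge2$ and $1/(J+1)<\rho<1/2$. Fix the topology and the susceptances. Suppose some line's sensitivity vector takes at least $2J(1+1/\xi)$ distinct values. Then there are $J$ zones, line limits, and curves for which no algorithm is resilient.*

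*Proof.* Normalize $h$ to have minimum $0$ and maximum $1$. After replacing $h$ by $1-h$ if necessary, at least half of its distinct values lie in $[1/2,1]$. Divide this interval into $n=\lfloor1/\xi\rfloor+1$ equal parts. One part contains $J$ distinct values, whose ratios are at most $1+1/n<1+\xi$. Put the corresponding buses in different zones and apply Proposition 3. ∎

For example, 80 distinct values suffice when $J=4$ and $\rho=1/4$. In a 2-connected grid, some line has $N$ distinct values for almost all susceptances. Indeed, the differences of its flow sensitivities are rational functions of the susceptances, and Lemma 2 shows that none vanishes identically.

### 6.2 Why Linearization Misses the Attack

Suppose the $w_i$ are linear, the baseline is constant, and each zone has one constant delay. Let $x(k)$ and $y(k)$ be the deviations from equilibrium of the responses to current and delayed prices. Use the norm $\|x\|^2=\sum_ix_i^2/|\dot w_i|$.

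Proposition 1 holds for linear demand with the same proof. Then (1), (2), and the Cauchy–Schwarz inequality give
$$\|x(k+1)\|\le\beta\|y(k)\|.$$
Constant delays only shift each coordinate in time, so
$$\sum_{k\le n}\|y(k)\|^2\le\sum_{k\le n}\|x(k)\|^2+O(1).$$
For $\rho<1/2$, we have $\beta<1$, and hence $\sum_k\|x(k)\|^2<\infty$. A linear demand model thus reports stability for every $J$ throughout the range of Proposition 4.

### 6.3 Distribution of Time

Tan et al. [14] identify shared time servers as attractive targets. Proposition 2 suggests how to assign meters to them. Suppose each server serves the same representative share of the consumers at every bus. Then any attack through the servers has $J=1$, however many different clocks it uses. Algorithm (3) is resilient as long as the compromised servers cover at most a share $\rho<1/2$ of the consumers.

## 7. A Numerical Example

We illustrate Proposition 4 with $J=2$ and $\rho=0.4$. The quantities are those of the construction with $r=1/3$, rescaled and shifted, before the $\varepsilon$-perturbation. The prices are round numbers with the required ordering.

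Three buses form a triangle. Lines $\{0,1\}$, $\{1,2\}$, and $\{0,2\}$ have reactances $6$, $1$, and $3$. A generator at bus $0$ supplies a fixed 40 MW, and the baseline is zero. The flow on line $\{0,2\}$ is $0.6d_1+0.7d_2$, with a limit of 23.52 MW. The compromised meters lag by one phase at buses $0$ and $2$, and by two phases at bus $1$.

**Table 2: A self-sustaining cycle (entries are ordered by bus)**

| Phase | Prices | Response to current prices | Response to old prices | Total demand | Flow |
|---|---|---|---|---|---|
| 0 | 20, 20, 20 | 12, 28, 24 | 4, 0, 0 | 8.8, 16.8, 14.4 | 20.16 |
| 1 | 35, 41, 42 | 0, 0, 24 | 12, 28, 24 | 4.8, 11.2, 24 | 23.52 |
| 2 | 22, 40, 43 | 4, 28, 0 | 0, 28, 24 | 2.4, 28, 9.6 | 23.52 |

In each row, demand totals 40 MW and the prices are valid locational prices. Between phases 0 and 1, the delayed meters change their prices one period before the ISO reacts. Demand is then $(12,28,24)$. If reserves at bus $0$ cover the shortfall, the line carries 33.6 MW, about 43% above its limit. This recurs in every cycle, although 60% of the consumers at every bus receive correct prices.

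## 8. Conclusion

For 2-connected DC grids with $2\le J<N$ zones, the worst-case tolerable fraction of delayed meters is exactly $1/(J+1)$. A simple algorithm attains it, and no algorithm improves on it. Every fraction below one half remains tolerable when the delays do not depend on location, or when the grid is radial.

### 8.1 Limitations and Future Work

Algorithm (3) requires known curves and trusted measurements of bus demand. Our guarantees concern convergence after the baseline settles, and give no rate. The model omits losses, ramp limits, and load shifting.

The negative results use constructed demand curves with sharp price thresholds, nearly inelastic supply, and an initial load disturbance that need not be small. They show what an honest majority cannot guarantee, not that a particular grid is vulnerable. The impossibility for all algorithms also relies on there being no known bound on the delays.

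Two questions remain open. One is the exact threshold within $[1/(K+1),1/K]$ in Corollary 1(b). The other is the threshold for restricted families of demand curves, such as those of constant elasticity.

## References

[1] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[2] W. A. Brock and C. H. Hommes. A rational route to randomness. *Econometrica*, 65(5), 1997.

[3] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2, 1969.

[4] M. C. Ferris and O. L. Mangasarian. Parallel variable distribution. *SIAM Journal on Optimization*, 4(4), 1994.

[5] M. J. Fischer, N. A. Lynch, and M. S. Paterson. Impossibility of distributed consensus with one faulty process. *Journal of the ACM*, 32(2), 1985.

[6] J. Giraldo, A. Cárdenas, and N. Quijano. Attenuating the impact of integrity attacks on real-time pricing in smart grids. arXiv:1410.5111, 2014.

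[7] W. W. Hogan. Contract networks for electric power transmission. *Journal of Regulatory Economics*, 4, 1992.

[8] L. Jia, J. Kim, R. J. Thomas, and L. Tong. Impact of data quality on real-time locational marginal price. arXiv:1212.6662.

[9] A. Lempel, S. Even, and I. Cederbaum. An algorithm for planarity testing of graphs. In *Theory of Graphs (Rome, 1966)*, 1967.

[10] N. Linial, L. Lovász, and A. Wigderson. Rubber bands, convex embeddings and graph connectivity. *Combinatorica*, 8, 1988.

[11] S. H. Low and D. E. Lapsley. Optimization flow control, I: Basic algorithm and convergence. *IEEE/ACM Transactions on Networking*, 7(6), 1999.

[12] M. Roozbehani, M. A. Dahleh, and S. K. Mitter. Volatility of power grids under real-time pricing. arXiv:1106.1401, 2011.

[13] F. Stoll, B. Pottkamp, H. Lorenz, S. Kale, J. Rövekamp, and J. Gerlach. Delay attacks on the German smart metering infrastructure: A security analysis of CLS channel timing constraints. arXiv:2608.03751, 2026.

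[14] R. Tan, V. Badrinath Krishna, D. K. Y. Yau, and Z. Kalbarczyk. Impact of integrity attacks on real-time pricing in smart grids. In *ACM CCS*, 2013. arXiv:1602.02860.

[15] R. Tan, V. Badrinath Krishna, D. K. Y. Yau, and Z. Kalbarczyk. Integrity attacks on real-time pricing in electric power grids. *ACM Transactions on Information and System Security*, 18(2), 2015.

## Appendix: Proof of Proposition 5

**Limit points.** Let $\Omega$ be the set of limit points of $(u(k),\lambda(k+1))$. It is nonempty and compact, and each of its points satisfies $\lambda=\Psi(u)$. Let $\lambda_i^\pm$ and $u_i^\pm$ be the largest and smallest values of each coordinate on $\Omega$. Put
$$a_i=w_i(\lambda_i^-)-w_i(\lambda_i^+)\ge0.$$
Every clock is live or stopped, so (5) gives $u_i^+-u_i^-\le\rho a_i$. It suffices to prove that all $a_i$ vanish.

**Reduction of the feeders.** The deleted buses form trees rooted at the core buses. Let $A_i$ be the sum of the $a_j$ over bus $i$ and its descendants. For a non-core bus $j$, let $f_j$ be the limit of the line to its parent, and let $[\,\cdot\,]_j$ denote clipping to $[-f_j,f_j]$. Define recursively
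$$n_i(p,u)=u_i+(1-\rho)w_i(p)-s_i(p)+\sum_{j\text{ child of }i}[n_j(p,u)]_j .$$
By induction, $n_i$ is nonincreasing in $p$ and nondecreasing in $u$, and
$$0\le n_i(p,u^+)-n_i(p,u^-)\le\rho A_i . \tag{8}$$

Fix $(u,\lambda)\in\Omega$, and let $z$ be its schedule from (2). Let $\zeta_i$ be the sum of $z$ over bus $i$ and its descendants. Then
$$\lambda^\top z=\sum_{i\text{ core}}\lambda_i\zeta_i+\sum_{j\text{ non-core}}(\lambda_j-\lambda_{\mathrm{parent}(j)})\,\zeta_j .$$
The constraints separate in these variables. The core coordinates of $\zeta$ must be feasible withdrawals for the core, and $|\zeta_j|\le f_j$ elsewhere. Therefore (1) holds for the core coordinates of $\lambda$ and $\zeta$.

Moreover, for a child $j$ of $i$, we have $\zeta_j=f_j$ if $\lambda_j>\lambda_i$, and $\zeta_j=-f_j$ if $\lambda_j<\lambda_i$. Thus $\zeta_j=n_j(\lambda_j,u)$ implies $\zeta_j=[n_j(\lambda_i,u)]_j$. Induction from the leaves gives
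$$\zeta_i=n_i(\lambda_i,u)\qquad\text{at every bus.}$$

**A lower bound on the response.** We claim that
$$R_i:=n_i(\lambda_i^-,u^-)-n_i(\lambda_i^+,u^+)\ge(1-2\rho)A_i . \tag{9}$$
The terms of bus $i$ itself contribute at least $(1-\rho)a_i-\rho a_i$. By induction, it suffices to show that each child $j$ contributes at least $R_j$.

Choose a point of $\Omega$ with $\lambda_j=\lambda_j^-$. At this point, $n_j(\lambda_j^-,u^-)\le\zeta_j\le f_j$. There are two cases.

- If $\lambda_j^-<\lambda_i^-$, then $\zeta_j=-f_j$, so $n_j(\lambda_j^-,u^-)\le-f_j$.
- Otherwise, monotonicity gives $n_j(\lambda_j^-,u^-)\le\min\{n_j(\lambda_i^-,u^-),f_j\}$.

In both cases, $[n_j(\lambda_i^-,u^-)]_j\ge n_j(\lambda_j^-,u^-)$. Symmetrically, $[n_j(\lambda_i^+,u^+)]_j\le n_j(\lambda_j^+,u^+)$. This proves (9).

**The core.** Put $\Delta_i=\lambda_i^+-\lambda_i^-$, and choose a core bus $i$ maximizing $\Delta_iA_i$. Take two points of $\Omega$ with $\lambda_i=\lambda_i^+$ and $\lambda_i'=\lambda_i^-$. By (1),
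$$0\le\sum_{j\text{ core}}(\lambda_j-\lambda_j')(\zeta_j-\zeta_j').$$
The term of bus $i$ is at most $-\Delta_iR_i\le-(1-2\rho)\Delta_iA_i$. By (8) and monotonicity in $p$, every other term is at most $\rho\Delta_jA_j$. Hence
$$0\le\big((K+1)\rho-1\big)\,\Delta_iA_i .$$

Since $\rho<1/(K+1)$, we get $\Delta_jA_j=0$ at every core bus $j$. If $\Delta_j=0$, then $R_j\le0$ by (8), so (9) and $\rho<1/2$ give $A_j=0$ in this case too. Thus every $a_i$ vanishes, and $u(k)$ converges. ∎
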